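# Nearly Tight Round Bounds for Marginal Cost Broadcasting of Service Chain Tasks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forwarding and offloading algorithm of Zhang, Liu and Yeh recomputes, in every iteration, the marginal cost of each stage of a service chain at each node. For a chain of $K$ tasks whose stages each travel at most $h$ hops, their broadcast takes order $Kh$ rounds. In this paper, we determine how far this can be improved. We consider one application, a loop-free strategy, a known topology, and local marginal costs in $[0,1]$. Messages have $b$ bits and the allowed error is $2^{-b}$, where $b\ge\log H$ and $H=(K+1)(h+1)$. On arbitrary topologies, order $Kh$ is optimal in the worst case. On trees of diameter at most $h$, we prove the worst-case lower bound
$$\Omega\Big(K+h+\min\big\{(Kh)^{2/3},\ bh/\log H\big\}\Big)$$
for all randomized protocols. A deterministic algorithm matches it within a constant factor when $b\ge (K^2/h)^{1/3}\log H$. At every lower precision, a randomized algorithm matches it within a factor polylogarithmic in $H$ and the network size.

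## I. Introduction

Edge applications often consist of tasks that must run in a fixed order, such as the layers of a vertically split neural network. The network must decide where each task runs and how its output reaches the next task. Zhang, Liu and Yeh [1] study this problem under convex congestion costs. They give a sufficient condition for global optimality and a distributed gradient projection algorithm, extending the work of Gallager [2].

Both the condition and the algorithm use the marginal cost of traffic at every node and stage. In [1], these numbers are obtained by a broadcast that starts from the last stage and handles one stage at a time. With $K$ tasks and at most $h$ hops per stage, it takes up to $(K+1)h$ message times. An update can fail if the broadcast does not finish within its time slot, so this bound limits how often the network can adapt.

The factor $K$ is specific to service chains. Independent applications can be pipelined, but each stage of a chain depends on the next. Even in a hierarchical network, a packet can cross the whole network once per task. We ask whether the control messages must do the same.

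Our detailed contributions, for the model of Section III, are:

- We prove that some trees of diameter at most $h$ require $\Omega(K+h+\min\{(Kh)^{2/3},bh/\log H\})$ rounds at precision $b$. The bound allows arbitrary encodings and randomization, and holds for linear costs. It rests on a two-party lower bound for iterated real matrix-vector products.
- We give a deterministic algorithm for all such trees that matches this bound within a constant factor when $b\ge(K^2/h)^{1/3}\log H$.
- We give a randomized algorithm for all such trees that matches it within polylogarithmic factors at every lower precision.
- We observe that, without a restriction on the topology, the broadcast of [1] is already optimal in the worst case.

For example, let $K=h$. The broadcast of [1] takes order $K^2$ rounds. The worst-case optimum on trees is $\Theta(K^{4/3})$ once $b\ge K^{1/3}\log H$. At logarithmic precision, on trees of polynomial size, it is $K$ up to polylogarithmic factors.

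All our bounds concern one computation of the marginal costs. They do not concern the number of gradient iterations, or optimization methods that never compute these costs.

Section II discusses related works, and Section III gives the model and main theorem. Section IV proves the lower bound. Section V presents the deterministic algorithm, and Section VI treats low precision.

## II. Related Works

**Distributed computation of marginal costs.** The upstream broadcast is due to Gallager [2]. To our knowledge, the bound of [1] is the best previously stated for service chains, including on trees.

Fast distributed solvers exist for undirected Laplacian systems [3], [4]. The marginal cost equations are directed, and each physical node holds $K+1$ unknowns. The layered simulation in [4] multiplies the running time by the number of layers, which is the product we wish to avoid.

Shihab [5] proves locality and bandwidth bounds for distributed dynamic programming. Solomonik et al. [6] prove synchronization tradeoffs for triangular solves, for schedules of a prescribed dependency graph. Our lower bound does not prescribe the computation.

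**Communication lower bounds.** Our two-party problem is a real linear analogue of pointer chasing [7]. Nanongkai et al. [8] used bounded-round communication to prove network time bounds. Langberg et al. [9] used an entropy induction for chained matrix-vector products over $\mathbb F_2$, with one matrix at each node of a line. Dagan et al. [10] proved quadratic bit lower bounds for real linear problems.

In our problem, two parties hold alternate matrices, and the bound depends jointly on the precision and the number of exchanges. Lemma 5, which we use to prove it, is an entropy relative of the random simplex inequalities in [11]. Proposition 1 adapts the construction of Peleg and Rubinovich [12].

**Approximate elimination.** We use iterative refinement [13] and tree contraction [14]. Geometric diagonal scaling appears in Bini's work on triangular Toeplitz systems [15]. Correcting residuals by sampling goes back to Halton [16], and random-walk preconditioners appear in [17].

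Sampled elimination was analyzed by Kyng and Sachdeva [18], and for directed Laplacians by Cohen et al. [19]. The latter is closest to Section VI, and proceeds through Eulerian scaling and degree-preserving sampling. We show that for acyclic chains, independent sampling of paths suffices.

## III. Marginal Cost Broadcasting

### A. Network Model

**Network and tasks.** The network is a connected graph with $n$ nodes and bidirectional links. It serves one application with $K\ge1$ tasks and destination $d$. A packet is in stage $k\in\{0,\dots,K\}$ if it has completed $k$ tasks.

**Forwarding and offloading strategy.** Node $i$ sends a fraction $\phi_{ij}(k)$ of its stage-$k$ traffic to neighbor $j$, and a fraction $\phi_{i0}(k)$ to its processor. We have $\phi_{i0}(K)=0$. The fractions sum to one, except at $(d,K)$, where they are zero.

The strategy is loop-free: for each $k$, the links with $\phi_{ij}(k)>0$ form an acyclic graph. Every path in this graph has at most $h$ links. On a tree, we take $h$ to be an upper bound on the diameter.

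**Marginal costs.** Let $x(i,k)$ be the derivative of the total cost with respect to stage-$k$ traffic at $i$, written $\partial T/\partial t_i(a,k)$ in [1]. It satisfies the recursion
$$x(i,k)=c(i,k)+\sum_{j}\phi_{ij}(k)\,x(j,k)+\phi_{i0}(k)\,x(i,k+1).\tag{1}$$
Here $c(i,k)$ is the $\phi$-weighted average of the marginal costs of sending one packet on an outgoing link or processing it at $i$. Node $i$ knows these local costs. We choose units so that they lie in $[0,1]$.

We call a pair $(i,k)$ a *state* and write (1) as $x=c+Px$. The matrix $P$ describes an acyclic Markov chain, and $x$ is the expected cost of its trajectory. A trajectory has at most $H=(K+1)(h+1)$ states. Hence
$$\|(I-Q)^{-1}\|\le H\qquad\text{whenever }0\le Q\le P.\tag{2}$$
Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\log$ has base two.

### B. Problem Formulation and Main Result

In each synchronous round, every node sends $b$ bits to each neighbor, where $b\ge\log H$ is an integer. All nodes know the topology and the parameters. Each node also knows its own fractions and local costs. Local computation is free.

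Every node $i$ must output all its values $x(i,k)$ within error $2^{-b}$. A randomized protocol must make all outputs correct with probability at least $2/3$ on every input. Our lower bounds allow shared randomness.

A marginal cost rounded to error $2^{-b}/H$ occupies $O(b)$ bits. By (2), the broadcast of [1] therefore solves this problem in $O(Kh)$ rounds. Without a restriction on the topology, this cannot be improved.

**Proposition 1.** *For $K\ge1$, $h\ge4$ and $b\ge\log H$, there is a network of diameter at most $4$, with $O((Kh)^3)$ nodes, on which every protocol needs at least $Kh$ rounds.*

*Proof.* See Appendix A. ∎

On trees, the answer is different.

**Theorem 1.** *Let $K\ge1$, $h\ge4$ and $b\ge\log H$, and put*
$$\Psi=K+h+\min\big\{(Kh)^{2/3},\ bh/\log H\big\}.$$

*(a) There is a tree with $O(K+h)$ nodes and diameter at most $h$ on which every protocol needs $\Omega(\Psi)$ rounds, even for linear costs.*

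*(b) On every tree of diameter at most $h$, a deterministic protocol uses*
$$O\big(K+h+(Kh)^{2/3}+(K\log H/b)^2\big)$$
*rounds. This is $O(\Psi)$ if $b\ge(K^2/h)^{1/3}\log H$.*

*(c) On every $n$-node tree of diameter at most $h$, a randomized protocol uses $O((K+bh)\log^5(nH))$ rounds. This is $O(\Psi\log^6(nH))$ if $b<(K^2/h)^{1/3}\log H$.*

## IV. Lower Bound for Trees

We first state a two-party lower bound, and then realize the two-party problem by a forwarding and offloading strategy.

### A. Iterated Matrix-Vector Products

Let $s\ge1$ and $q\ge2$. Let $A_1,\dots,A_q$ be $s\times s$ matrices whose entries are independent and uniform on $[0,1/s]$. Alice holds the matrices of odd index, and Bob holds those of even index. Define
$$z_0=0,\qquad z_i=A_i(\mathbf 1+z_{i-1}).\tag{3}$$

In one *exchange*, the parties simultaneously send each other messages of prescribed lengths. With $q$ exchanges, they can announce $z_1,\dots,z_q$ in turn. The next lemma shows that, at high precision, saving one exchange costs a constant fraction of a whole matrix.

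**Lemma 1.** *Suppose a randomized protocol has $q-1$ exchanges and sends $\mathcal C$ bits in total. Suppose its transcript and shared randomness determine an estimate $\hat z$ with $\Pr(\|\hat z-z_q\|\le2^{-b})\ge2/3$, where $b\ge1$. Then*
$$\mathcal C\ge s^2\big(b/5-4q\log(8sq)\big).$$

*Proof.* See Appendix B. ∎

### B. Embedding in a Service Chain

**Network.** We may assume that $h$ is even, by decreasing it by one if necessary. Take a path with $\ell=h-2$ links, and let its midpoint be the destination. Call its two endpoints *hubs*. Attach to each hub $s+1$ leaves, called its *workers* $0,\dots,s$. This tree has diameter $h$. Every link traversal and every task has marginal cost $1$.

**Strategy.** Suppose $(q+1)s\le K$. For $0\le i\le q$ and $1\le m\le s$, let
$$k(i,m)=(q-i)s+m-1.$$
The stages $k(i,1),\dots,k(i,s)$ form *layer* $i$. The left hub owns the odd layers and the right hub owns the even layers. Put $A_0=0$. In stage $k(i,m)$:

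- Worker $m$ of the hub that does not own layer $i$ forwards to that hub. That hub and all interior path nodes forward toward the owner.
- The owner sends a fraction $A_i(m,j)$ to its worker $j$, for $1\le j\le s$. It sends the remainder to its worker $0$.

In stage $K$, nodes forward toward the destination. In all other cases, a node computes locally. The strategy is loop-free, and only the two hubs have private inputs.

**Marginal costs.** Consider a packet at the owner of layer $i$ in stage $k(i,m)$. If it moves to worker $j\ge1$, it is processed there until stage $k(i-1,j)$. It then travels to the opposite hub, having used $h$ links in total. If it moves to worker $0$, it finishes the chain there and reaches the destination, having used $1+h/2$ links.

By induction on $i$, the owner's marginal cost in stage $k(i,m)$ is
$$K-k(i,m)+1+h/2+h\,z_i(m).\tag{4}$$
The destination's marginal cost in that stage is larger by $\ell/2$. Its outputs therefore determine $z_q$ within error $2^{-b}/h$.

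**Lemma 2.** *If $b\ge40q\log(8sq)$, every protocol on this tree needs at least $\min\{(q-1)\ell,\ s^2/20\}$ rounds.*

*Proof.* Suppose a protocol uses $\tau\le(q-1)\ell$ rounds. Alice simulates the left hub and its workers, and Bob simulates the right side. Both can simulate the interior nodes, whose inputs are public.

A message that one hub sends into the path in round $t$ cannot affect a message sent by the other hub before round $t+\ell$. Divide time into blocks of $\ell$ rounds. Each party can compute everything its hub sends into the path during a block from the other hub's messages in earlier blocks.

The parties exchange these messages block by block. This takes at most $q-1$ exchanges and $2b\tau$ bits. The transcript and the shared randomness determine the destination's outputs. Lemma 1 gives $2b\tau\ge s^2b/10$. ∎

*Proof of Theorem 1(a).* First take a path with $h$ links. One endpoint is the destination and performs all tasks. The other nodes always forward toward it, and links have marginal cost $1$. Choose the $K$ task costs independently and uniformly from the $2^{b-2}$ multiples of $2^{2-b}$ in $(0,1]$. Note that $b\ge4$, since $H\ge10$.

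Correct outputs at the opposite endpoint determine all suffix sums of these costs, and hence the costs themselves. After $\tau$ rounds, that endpoint has received $b\tau$ bits, so it succeeds with probability at most $2^{b\tau-K(b-2)}$. If $\tau<h$, its view is independent of the costs, and it succeeds with probability at most $1/4$. Thus $\tau=\Omega(K+h)$.

Next let
$$q=\left\lfloor\min\left\{\tfrac12(K^2/h)^{1/3},\ \frac{b}{40\log(8K)}\right\}\right\rfloor .$$
Then $\Psi=O(K+h+qh)$, so the path suffices if $q<2$. Otherwise take $s=\lfloor K/(q+1)\rfloor\ge K/(3q)$. Since $sq\le K$, Lemma 2 applies.

We have $(q-1)\ell\ge qh/4$. Also $K^2\ge8hq^3$, so $s^2\ge8qh/9$. Hence $\tau\ge qh/25$. One of the two trees therefore requires $\Omega(\Psi)$ rounds. ∎

The bound does not rely on infinitely precise inputs. Rounding the entries of the $A_i$ down by at most $\eta$ changes $z_q$ by at most $sq^2\eta$. The reduction thus also works with $O(b)$-bit forwarding fractions.

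## V. Distributed Algorithm

### A. Algorithm Overview

Gaussian elimination solves (1) on a tree in two sweeps, but it sends a $(K+1)\times(K+1)$ matrix over each link. We rescale the stages so that the entries of these matrices decay away from the diagonal. Rounding to low precision then leaves a narrow band of short numbers. We send the band once and recover full precision by refinement.

Let $0\le Q\le P$, with each node knowing its own rows, and let $\beta\ge\log H$ be an integer. A *$\beta$-corrector* takes a vector $\rho$ with $\|\rho\|\le1$ and returns $y$ with
$$\|\rho-(I-Q)y\|\le2^{-\beta-1}.\tag{5}$$
Each node holds its own coordinates of $\rho$ and $y$.

**Lemma 3.** *For $\|\rho\|\le1$, the vector $(I-Q)^{-1}\rho$ can be computed within error $H2^{-R\beta}$ using $R$ calls to a $\beta$-corrector and $O(1+K\beta/b)$ further rounds per call.*

*Proof.* By (2) and (5), $\|y\|\le2H$. Round $y$ to multiples of $2^{-\beta-2}$. Its entries now have $O(\beta)$ bits, and its residual is at most $2^{-\beta}$. Neighbors exchange these entries and compute the residual locally. They multiply it by $2^\beta$ and repeat. The correspondingly scaled sum of the $R$ corrections has residual at most $2^{-R\beta}$. Now apply (2). ∎

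### B. Discounted Elimination

**Rescaling.** Let $\theta=2^{-b/K}$, and obtain $Q$ from $P$ by multiplying each computation transition by $\theta$. Put
$$x'(i,k)=\theta^{K-k}x(i,k),\qquad c'(i,k)=\theta^{K-k}c(i,k).$$
Then $x'=c'+Qx'$. Since $\theta^{K-k}\ge2^{-b}$, it suffices to find $x'$ within error $2^{-2b}$.

**Subtree summaries.** Fix an integer $\beta$ with $\log H\le\beta\le b$. Let $\eta$ be the largest power of two with $H^2\eta\le2^{-\beta-3}$. Write $[\,\cdot\,]$ for entrywise truncation toward zero to a multiple of $\eta$.

Root the tree. At node $i$, let $p$ denote its parent and let $j$ range over its children. Terms involving $p$ are zero at the root. Let $\Phi_{ij}$ and $\Phi_{ip}$ be the diagonal matrices of forwarding fractions, indexed by stage. Let $N_i$ have entries $\theta\phi_{i0}(k)$ at $(k,k+1)$, and zeros elsewhere. From the leaves upward, define
$$B_i=N_i+\sum_j\Phi_{ij}[S_j],\qquad S_i=(I-B_i)^{-1}\Phi_{ip}.\tag{6}$$

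**Correction.** Given $\rho$, perform an upward sweep and then a downward sweep:
$$g_i=(I-B_i)^{-1}\Big(\rho_i+\sum_j\Phi_{ij}[g_j]\Big),\qquad y_i=[\,g_i+S_iy_p\,].\tag{7}$$
Node $i$ sends $[g_i]$ to its parent and $y_i$ to its children.

> **Algorithm 1: Discounted broadcast**
> 1. Compute (6), with each node sending $[S_i]$ to its parent.
> 2. Apply Lemma 3 to $c'$, with $R=\lceil3b/\beta\rceil$ and the corrector (7).
> 3. Divide each computed value $x'(i,k)$ by $\theta^{K-k}$.

### C. Convergence and Complexity

*Proof of Theorem 1(b).* We proceed in three steps.

*1) The summaries are banded.* Let $u(k)=\theta^{-k}$. We show by induction from the leaves that $B_i$ is nonnegative and strictly upper triangular, and that $S_iu\le u$.

For a child $j$, the matrix $S_j$ is nonnegative and upper triangular, with diagonal entries $\phi_{ji}(k)$. Loop-freeness gives $\phi_{ij}(k)\phi_{ji}(k)=0$. So $B_i$ is strictly upper triangular, and $(I-B_i)^{-1}$ exists and is nonnegative.

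Since $[S_j]u\le u$ and the fractions sum to at most one,
$$B_iu+\Phi_{ip}u\le u.$$
Rearranging and multiplying by $(I-B_i)^{-1}$ gives $S_iu\le u$, which completes the induction.

As $u$ is increasing and the matrices are upper triangular, $\|B_i\|\le1$ and $\|S_i\|\le1$. Moreover, $S_i(k,k')\le\theta^{k'-k}$. Thus $[S_i]$ vanishes outside the band
$$0\le k'-k\le K\log(1/\eta)/b=O(K\beta/b).$$

*2) The sweeps form a $\beta$-corrector.* Let $\hat y_i=g_i+S_iy_p$. Substituting (6) and (7) gives
$$\big((I-Q)y-\rho\big)_i=(I-B_i)(y_i-\hat y_i)+\sum_j\Phi_{ij}\big([g_j]+[S_j]y_i-y_j\big).$$
The first term has norm at most $2\eta$. The second has norm at most $2\eta+(K+1)\eta\|y\|$.

Let $\epsilon$ be the norm of the residual. By (2), $\|y\|\le H(1+\epsilon)$. Therefore
$$\epsilon\le4\eta+H^2\eta(1+\epsilon)\le2^{-\beta-3}(2+\epsilon),$$
which implies (5). It follows that $\|y\|\le2H$ and $\|g_i\|\le5H$, so every transmitted number has $O(\beta)$ bits. By Lemma 3, Algorithm 1 finds $x'$ within error $H2^{-3b}\le2^{-2b}$.

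*3) Each sweep can be pipelined.* Order the band positions by $k'-k$, breaking ties by $k$. Entry $(k,k')$ of $S_i$ uses only entries $(k_1,k_2)$ of the children's summaries with $k\le k_1\le k_2\le k'$. None of these comes later in the order.

Group $\lfloor b/\beta\rfloor$ consecutive entries into a block of $O(b)$ bits. A node can send its $t$-th block once it has the first $t$ blocks of each child. Step 1 of Algorithm 1 thus takes $O(h+(K\beta/b)^2)$ rounds.

The sweeps (7) are pipelined in the same way, in decreasing order of stage. Each takes $O(h+K\beta/b)$ rounds. The total is
$$O\big(K+hb/\beta+(K\beta/b)^2\big).$$
To finish, set $r=\lceil(K^2/h)^{1/3}\rceil$ and $\beta=\lceil\max\{\log H,\ b/r\}\rceil$. ∎

## VI. Extension: Low Precision

Algorithm 1 keeps at least $\log H$ bits per entry, so its band is wide when $b$ is small. In that regime, we replace each summary by a few sampled trajectories.

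### A. Sampled Elimination

This subsection applies to any topology. Add a final state $\bot$, entered from $(d,K)$. Fix nested sets of states $\Omega_1\supseteq\dots\supseteq\Omega_L$, where $\Omega_1$ contains all states except $\bot$.

A *level-$l$ segment* is a path $\pi$ of the chain that starts in $\Omega_l$ and stops at its next visit to $\Omega_l\cup\{\bot\}$. We write $e(\pi)$ for its last state, and $\rho(\pi)$ for the sum of $\rho$ over its other states.

Let $m=5L$. For each $a\in\Omega_l$, we define two distributions on the level-$l$ segments starting at $a$:

- The distribution $\nu_a^1$ is that of one true transition. For $l>1$, a draw from $\nu_a^l$ starts with a draw from $\mu_a^{l-1}$. While its endpoint $a'$ lies outside $\Omega_l\cup\{\bot\}$, we append a fresh draw from $\mu_{a'}^{l-1}$.
- The *table* $\mu_a^l$ is the empirical distribution of $m$ independent draws from $\nu_a^l$.

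Let $l(a)$ be the last level containing $a$. Define $y$ by backward substitution:
$$y(\bot)=0,\qquad y(a)=\sum_\pi\mu_a^{l(a)}(\pi)\big(\rho(\pi)+y(e(\pi))\big).\tag{8}$$
One *sampling step* draws fresh tables, computes $y$, and replaces $\rho$ by $\rho-(I-P)y$.

For fixed tables, $y(a)$ is an average of sums of $\rho$ along trajectories. Hence $y$ is linear in $\rho$, with $\|y\|\le H\|\rho\|$. The sampling step is therefore a linear map of norm at most $3H$.

**Lemma 4.** *If $\|\rho\|\le1$, then after $J\ge1$ sampling steps the residual $\rho_J$ satisfies*
$$\mathbb E\,\rho_J(a)^2\le9H^3\,4^{1-J}\qquad\text{for every state }a.$$

*Proof.* See Appendix C. ∎

### B. Implementation on Trees

*Proof of Theorem 1(c).* If $b\ge K$, the broadcast of [1] already takes $O(bh)$ rounds. Assume $b<K$, and let $\Lambda=\lceil\log(nH)\rceil$.

*1) Levels.* At least half the nodes of a tree have degree at most two. Since trees are bipartite, some independent set of such nodes contains at least a quarter of all nodes. Remove this set, and join the two neighbors of each removed node of degree two.

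Repeating gives trees $T_1,\dots,T_L$, where $T_1$ is the network, $T_L$ is a single node, and $L=O(\Lambda)$. The edges of $T_l$ represent edge-disjoint network paths, each with at most $h$ links.

Let $\Omega_l$ consist of the states at nodes of $T_l$. A level-$l$ segment ends at $\bot$, at its starting node, or at a neighbor of that node in $T_l$.

*2) One sampling step.* A sampled segment is stored as the pair $(e(\pi),\rho(\pi))$. A node removed from $T_l$ sends its $(K+1)m$ level-$l$ pairs to its neighbors in $T_l$. Since the removed nodes are independent, each surviving node can then draw its next tables locally.

We evaluate (8) in reverse order of removal. A node receives the values of $y$ at the neighbors it had when removed. It then solves its own equations in decreasing order of stage. Finally, network neighbors exchange their values and compute the residual.

*3) Precision.* There are at most $nH$ states. By Lemma 4, Markov's inequality and a union bound, some $J=O(\Lambda)$ gives $\|\rho_J\|\le2^{-\Lambda-2}$ with probability at least $1-1/(3H)$.

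In each step, round $\rho$ to multiples of $\eta'$ before forming the segment sums, and round each $y(a)$ likewise when it is computed. This changes $y$ by at most $2H\eta'$ and the residual by at most $4H\eta'$.

The sampled segments do not depend on $\rho$, so we can compare the rounded and exact iterations on the same segments. Their final residuals differ by at most $4H\eta'(3H)^J$. This is at most $2^{-\Lambda-2}$ for some $\eta'=2^{-O(\Lambda^2)}$. All transmitted numbers then have $O(\Lambda^2)$ bits.

Thus the sum of the $J$ corrections satisfies (5) with $Q=P$ and $\beta=\Lambda$, except with probability $1/(3H)$.

*4) Running time.* One sampling step takes $O(L(h+Km\Lambda^2/b))$ rounds. One call to the corrector therefore takes $O(h\Lambda^2+K\Lambda^5/b)$ rounds.

Apply Lemma 3 with $R=\lceil2b/\Lambda\rceil\le2b\le H$. All calls succeed with probability at least $2/3$, and the final error is at most $H2^{-2b}\le2^{-b}$. The total is $O(bh\Lambda^2+K\Lambda^5)$ rounds. ∎

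## VII. Conclusion

We studied how far the marginal cost broadcast for a service chain can be accelerated. Its order $Kh$ is optimal in the worst case over arbitrary topologies. On trees, the worst-case optimum is $\Theta(K+h+(Kh)^{2/3})$ when $b\ge(K^2/h)^{1/3}\log H$. Below this precision, it is $K+bh$ up to polylogarithmic factors. Removing those factors, and treating networks of bounded treewidth, are left open.

## Appendix

### A. Proof of Proposition 1

Let $N=Kh$ and $p=3N(N+1)$. Take $p$ disjoint paths, each with positions $0,\dots,N$. For each position, add a node adjacent to the $p$ path nodes at that position. Join these $N+1$ new nodes to a center, which is the destination. The diameter is at most $4$.

In stage $k<K$, path nodes at positions $kh,\dots,(k+1)h-1$ forward to the next position on their path. All other nodes compute. In stage $K$, nodes forward along shortest paths to the center. Each stage uses paths of at most $h$ links. A stage-$0$ packet at position $0$ performs its last task at position $N$ of the same path.

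Choose the costs of these $p$ last tasks independently and uniformly from the multiples of $2^{2-b}$ in $(0,1]$. Let all other local costs be $1$. Correct outputs at position $0$ determine all $p(b-2)$ random bits.

Without the center, positions $0$ and $N$ are at distance at least $N$. After $\tau<N$ rounds, the outputs at position $0$ are therefore determined by the shared randomness and the messages sent by the center. These messages contain at most $N(N+1)b$ bits. Since $b\ge4$, the success probability is at most
$$2^{N(N+1)b-p(b-2)}<2/3.\qquad∎$$

### B. Proof of Lemma 1

We write $\operatorname{Ent}$ for differential entropy and put $M=(sq)^s$. This number bounds the volume of $[0,q]^s$, and also the absolute determinant of any $s$ vectors in that cube. We first show that independent copies of a vector of high entropy span a large volume.

**Lemma 5.** *Let $u$ have a bounded density supported in $[0,q]^s$. Let the $s$ columns of $U$ be independent copies of $u$. Put*
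$$\Gamma=\log M-\operatorname{Ent}(u),\qquad\Delta=\log M-\mathbb E\log|\det U|.$$
*Then $(1-1/q)\Delta\le\Gamma+2s\log(8sq)$.*

*Proof.* The inequality does not depend on the base of the logarithm, so we use natural logarithms here. The logarithm of the absolute value of a nonzero polynomial is locally integrable. Thus $\Delta$ is finite.

Take $u$ independent of $U$, and let $\lambda=U^{-1}u$. By Cramer's rule, $|\lambda_j|$ is a ratio of two absolute determinants, each distributed as $|\det U|$ and at most $M$. Hence
$$\mathbb E\ln|\lambda_j|=0,\qquad\mathbb E\big|\ln|\lambda_j|\big|\le2\Delta.$$

The function $f(t)=1/\big(4|t|(1+|\ln|t||)^2\big)$ is a probability density on $\mathbb R$. The inequalities of Gibbs and Jensen give
$$\operatorname{Ent}(\lambda\mid U)\le-\sum_j\mathbb E\ln f(\lambda_j)\le s\ln4+2s\ln(1+2\Delta).$$
Also $\operatorname{Ent}(u)=\operatorname{Ent}(\lambda\mid U)+\mathbb E\ln|\det U|$. Therefore
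$$\Delta\le\Gamma+s\ln4+2s\ln(1+2\Delta).$$

Finally, apply $\ln t\le t/a+\ln a-1$ with $a=4sq$. It gives $2s\ln(1+2\Delta)\le\Delta/q+2s\ln(4sq)$, and the lemma follows. ∎

We now prove Lemma 1. By averaging, fix the randomness so that the protocol is deterministic and still succeeds with probability at least $2/3$. Let $\Pi_t$ be the transcript of the first $t$ exchanges. Define
$$\Gamma_i=\log M-\operatorname{Ent}(z_i\mid\Pi_{i-1},A_{<i}),\qquad I_i=I(A_i;\Pi_{q-1}\mid A_{<i}).$$
The chain rule for mutual information gives $\sum_iI_i\le\mathcal C$.

By (3), $z_i\in[0,i]^s$. Given $A_{<i}$, its coordinates are independent, and each contains an independent uniform summand on an interval of length at least $1/s$. Its conditional density is thus at most $s^s$. Conditioning further on a transcript value of positive probability keeps the density bounded. As the transcript has finite length, all entropies below are finite. In particular,
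$$\Gamma_1\le s\log(sq)+s\log s.\tag{9}$$

**Conditioning.** Fix $2\le i\le q$, and suppose Alice holds $A_i$. The other case is symmetric. Let $W$ consist of $\Pi_{i-2}$, Alice's message in exchange $i-1$, and Alice's matrices of index below $i$.

The inputs consistent with a partial transcript form a product set. Hence the two parties' inputs are independent given $W$. Put $u=\mathbf1+z_{i-1}\in[0,q]^s$. This vector is determined by $W$ and Bob's input, so it is independent of $A_i$ given $W$.

Given $(\Pi_{i-2},A_{<i-1})$, Alice's next message is independent of Bob's matrix $A_{i-1}$. Therefore
$$\operatorname{Ent}(u\mid W)\ge\operatorname{Ent}(u\mid W,A_{<i-1})=\log M-\Gamma_{i-1}.\tag{10}$$

The pair $(\Pi_{i-1},A_{<i})$ determines $W$ and $u$, and is itself determined by $W$ and Bob's input. Conditioning on it therefore gives $A_i$ the same distribution as conditioning on $W$. It follows that
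$$\operatorname{Ent}(A_iu\mid u,W)=\log M-\Gamma_i,\tag{11}$$
$$\operatorname{Ent}(A_i\mid W)=\operatorname{Ent}(A_i\mid\Pi_{i-1},A_{<i})\ge-s^2\log s-I_i.\tag{12}$$

**Recurrence.** Given $W$, draw $s$ independent copies of $u$, independently of $A_i$, and let them be the columns of $U$. Put $\Delta_i=\log M-\mathbb E\log|\det U|$. Apply Lemma 5 for each value of $W$ and average. By (10),
$$(1-1/q)\Delta_i\le\Gamma_{i-1}+2s\log(8sq).\tag{13}$$

The map $A\mapsto AU$ has Jacobian $|\det U|^s$. By subadditivity of entropy over the columns, and by (11),
$$\operatorname{Ent}(A_i\mid W)+s\,\mathbb E\log|\det U|=\operatorname{Ent}(A_iU\mid U,W)\le s(\log M-\Gamma_i).$$
With (12), this gives $\Gamma_i\le\Delta_i+s\log s+I_i/s$. By (13),
$$\Gamma_i\le(1-1/q)^{-1}\big(\Gamma_{i-1}+3s\log(8sq)+I_i/s\big).$$
Iterate from (9), using $(1-1/q)^{-(q-1)}\le e$. We obtain
$$\Gamma_q\le e\big(3qs\log(8sq)+\mathcal C/s\big).\tag{14}$$

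**Correctness.** Let $\alpha\ge2/3$ be the success probability. On success, $z_q$ lies in a cube of side $2^{1-b}$ determined by the transcript. It always lies in $[0,q]^s$. Revealing whether the protocol succeeds costs at most one bit, so
$$\operatorname{Ent}(z_q\mid\Pi_{q-1})\le1+\alpha s(1-b)+(1-\alpha)s\log q.$$
Conditioning on $A_{<q}$ cannot increase entropy. Hence
$$\Gamma_q\ge\tfrac23s(b-1)-1\ge s(2b-5)/3.$$
Comparing with (14) gives
$$\frac{\mathcal C}{s^2}\ge\frac{2b-5}{3e}-3q\log(8sq)\ge\frac b5-4q\log(8sq).\qquad∎$$

### C. Proof of Lemma 4

Order the states so that every transition leads to a later state. The tables at a state depend only on its own lower-level tables and on tables at later states. We may therefore generate them from the last state to the first, and by increasing level within each state.

Let $\mathcal F_a$ be the $\sigma$-field generated by the tables at $a$ and at all later states, with $\mathcal F_\bot$ trivial. For fixed $\rho$, the value $y(a)$ is $\mathcal F_a$-measurable.

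**Unbiasedness.** Let $P(\pi)$ be the product of the true transition probabilities along $\pi$. For each level-$l$ segment $\pi$ from $a$, we claim that
$$\mathbb E[\mu_a^l(\pi)\mid\mathcal F_{e(\pi)}]=\mathbb E[\nu_a^l(\pi)\mid\mathcal F_{e(\pi)}]=P(\pi).\tag{15}$$

The first equality holds because $\mu_a^l$ has mean $\nu_a^l$ given everything generated before it. The second is immediate for $l=1$.

For $l>1$, split $\pi$ into its level-$(l-1)$ segments $\pi_1,\dots,\pi_r$, starting at $a_1,\dots,a_r$. Then $\nu_a^l(\pi)=\prod_j\mu_{a_j}^{l-1}(\pi_j)$. All factors except the first are $\mathcal F_{e(\pi_1)}$-measurable. By induction, conditioning on this field replaces the first factor by $P(\pi_1)$. Repeating with the remaining factors proves (15).

**The residual is a sum of martingale differences.** Fix $\rho$ and put $v(\pi)=\rho(\pi)+y(e(\pi))$. Write $\nu[v]$ for the mean of $v$ under $\nu$, and let
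$$\xi_l(a)=\mu_a^l[v]-\nu_a^l[v].$$
On segments from $a$, the function $v$ depends only on tables at later states. So the $\xi_l(a)$ are martingale differences in the order of generation, with conditional variances $\operatorname{Var}_{\nu_a^l}(v)/m$.

We have $\nu_a^1[v]=\rho(a)+(Py)(a)$. For $l>1$, equation (8) gives $y(a')=\mu_{a'}^{l-1}[v]$ at every $a'\in\Omega_{l-1}\setminus\Omega_l$. Appending a draw at such a state preserves the mean of $v$. Hence $\nu_a^l[v]=\mu_a^{l-1}[v]$, and
$$y(a)=\nu_a^l[v]+\sum_{l'=l}^{l(a)}\xi_{l'}(a)\qquad(a\in\Omega_l).\tag{16}$$

Taking $l=1$ shows that the new residual is $\rho'(a)=-\sum_l\xi_l(a)$. In particular,
$$\mathbb E\,\rho'(a)\rho'(a')=0\qquad(a\ne a').\tag{17}$$

**A unit right-hand side.** Fix a state $a_0$. Let $\omega_a$ be the probability that the true chain started at $a_0$ visits $a$. Then $\omega_{a_0}=1$ and $\sum_a\omega_a\le H$.

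Suppose $\rho$ is the indicator of one state $w$. Define
$$V_l=\sum_{a\in\Omega_l}\omega_a\,\mathbb E\operatorname{Var}_{\nu_a^l}(v),\qquad V=\sum_{l=1}^LV_l.$$
By orthogonality, $\sum_a\omega_a\mathbb E\rho'(a)^2=V/m$.

Here $\rho(\pi)\in\{0,1\}$. If $\rho(\pi)=1$, then $e(\pi)$ is later than $w$, so $y(e(\pi))=0$. Thus
$$v(\pi)^2=\rho(\pi)+y(e(\pi))^2.$$

The true chain traverses a segment $\pi$ from $a$ with probability $\omega_aP(\pi)$. Among the level-$l$ segments that it traverses, at most one has $\rho(\pi)=1$, and at most one ends at any given state. So (15) yields
$$\sum_{a\in\Omega_l}\omega_a\,\mathbb E\,\nu_a^l[v^2]\le\omega_w+\sum_{a\in\Omega_l}\omega_a\,\mathbb E\,y(a)^2.$$

By (16) and orthogonality,
$$\mathbb E\,y(a)^2-\mathbb E\big(\nu_a^l[v]\big)^2=\sum_{l'=l}^{l(a)}\mathbb E\,\xi_{l'}(a)^2.$$
The last two displays give $V_l\le\omega_w+V/m$. Summing over $l$ and using $m=5L$, we get
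$$\sum_a\omega_a\,\mathbb E\rho'(a)^2=\frac Vm\le\frac{L}{m-L}\,\omega_w=\frac{\omega_w}{4}.\tag{18}$$

**Iteration.** Now let $\rho$ be random, independent of the new tables, and such that $\mathbb E\rho(w)\rho(w')=0$ for $w\ne w'$. The sampling step is linear, so the cross terms vanish and (18) gives
$$\sum_a\omega_a\,\mathbb E\rho'(a)^2\le\frac14\sum_w\omega_w\,\mathbb E\rho(w)^2.\tag{19}$$

Applying (17) conditionally on the preceding residual shows that each of $\rho_1,\rho_2,\dots$ has this orthogonality property. Also $\|\rho_1\|\le3H$, so $\sum_a\omega_a\mathbb E\rho_1(a)^2\le9H^3$. Applying (19) a total of $J-1$ times gives
$$\mathbb E\rho_J(a_0)^2\le\sum_a\omega_a\,\mathbb E\rho_J(a)^2\le9H^3\,4^{1-J}.$$
The state $a_0$ was arbitrary. ∎
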